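# Accuracy versus Consistency in Perturbation Gradient Losses: A Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perturbation Gradient (PG) losses of Huang and Gupta replace the decision loss of predict-then-optimize by a finite difference with step $h$. Under a density assumption with constant $L$, the backward difference has error of order $Lh$. We determine what it costs to reduce this error.

Let $\beta_0=Lh/4$. Suppose a $1/h$-Lipschitz smoothing of the decision loss has limiting excess regret at most $\rho_0$ on linear classes, where the density assumption cannot hold. Then, on problems where the assumption does hold, its worst-case limiting excess regret is at least $\beta_0^2/(\beta_0+\rho_0)-O(\beta_0^2)$. A six-point PG loss attains this bound. Backward differencing is therefore optimal, including the leading constant, among smoothings that are consistent on all linear classes. Central differencing can converge to the worst possible policy, for every $h$ and every feasible region, even when the model is well-specified. For classes with an intercept, we give a surrogate outside the PG family that escapes the trade-off.

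## 1 Introduction

In contextual linear optimization, a predictor $f$ maps a context $X$ to an estimate of a cost vector $Y\in\mathbb R^d$, and a solver turns the estimate into a decision. The learning problem is
$$
\min_{f\in\mathcal F}\ R(f)\equiv\mathbb E[\ell(f(X),Y)],\qquad \ell(t,y)\equiv y^\top\pi(t),\qquad \pi(t)\in\arg\min_{z\in\mathcal Z}t^\top z .
$$
The decision loss $\ell$ is discontinuous in general, so one minimizes a surrogate instead.

Huang and Gupta [1] observe that $\ell(t,y)$ is the derivative of $V(t)\equiv\min_{z\in\mathcal Z}t^\top z$ in the direction $y$. Every finite-difference formula therefore gives a Lipschitz surrogate, which they call a PG loss. Their main examples are the backward (PGB) and central (PGC) losses,
$$
\ell^b_h(t,y)=\frac{V(t)-V(t-hy)}{h},\qquad \ell^c_h(t,y)=\frac{V(t+hy)-V(t-hy)}{2h}.
$$
They assume that, for every $f\in\mathcal F$, the log-density of $f(X)$ given $Y$ is $L$-Lipschitz. They show that PGB then has expected error $O(Lh)$, and deduce that it learns a best-in-class policy under misspecification. They note that PGC should have error $O(h^2)$, and they ask which formula is best.

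Two improvements suggest themselves. One is to use a more accurate formula. The other is to remove the density assumption, which no linear class satisfies: the constant for $cf$ is $1/|c|$ times the constant for $f$, and $f=0$ has no density at all.

We show that either improvement is possible, but that they conflict, and we find the exact trade-off between them. The source of the conflict is the identity $\ell^c_h(ct,y)=\ell^c_{h/c}(t,y)$, which holds for every PG loss. A learner who can rescale predictions chooses the effective step size. An accurate formula must underestimate the decision loss somewhere, and the learner can move its predictions there, however small $h$ is.

### 1.1 Contributions

- **A sharp trade-off.** Among $1/h$-Lipschitz smoothings with limiting excess regret at most $\rho_0$ on linear classes, the least worst-case limiting excess regret under the density assumption is
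$$
\frac{\beta_0^2}{\beta_0+\rho_0}+O(\beta_0^2),\qquad \beta_0=\frac{Lh}{4}.
$$
The lower bound is not restricted to finite differences (Theorem 3.3). The matching PG loss works for every feasible region (Theorem 3.4).
- **Convergence to the worst policy.** A PG loss that ever underestimates $\ell$ either is always minimized by predicting zero, or can be driven to the worst policy on a well-specified problem (Theorem 3.1). This covers every formula of order two or more.
- **A way around the trade-off.** For classes with an intercept, a mixture of PGB and Gaussian smoothing is consistent and has error $O(L^2h^2)$, with no dependence on dimension (Theorem 3.5).
- **A limit on training PGB.** For 0/1 decisions and categorical contexts, SGD and Adam on PGB never change a decision (Proposition 4.1).

The trade-off concerns the large-sample limit at a given Lipschitz constant, which is the proxy for computational difficulty in [1]. We make no claim about minimax rates in the sample size.

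### 1.2 Related Work

Backward, forward and central differences correspond to the three ramp losses of structured prediction [2, 3]. McAllester and Keshet [4] prove that the backward ramp loss and the Gaussian-smoothed (probit) loss are consistent for linear predictors. The positive part of Theorem 3.1 is essentially their argument.

The forward difference underlies black-box differentiation of solvers [5], and the collapse of predicted costs toward zero is a known difficulty for such methods [6]. Spitzer and Sanson [7] explain qualitatively how the scale of the predictions interferes with perturbation-based training. We know of no earlier lower bound relating the accuracy of a smoothing to its consistency.

Convex surrogates are known to fail on misspecified linear classes [8, 9]. From that work we borrow the idea of using a few points at very different scales. The SPO+ loss is consistent for well-specified models with symmetric noise [10]. The surrogate of Bennouna et al. [11] addresses misspecification, but it is not an average of per-sample losses, so our bound does not cover it.

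Gaussian smoothing of solvers is developed in [12]. Aubin-Frankowski et al. [13] bound its bias linearly in the noise level under a bounded-density condition, for general objectives. We obtain a quadratic, dimension-free bound for linear objectives under the assumption of [1].

Our representation of PG losses is the classical Peano kernel formula. The measure in it is a one-dimensional version of the curvature measure studied in [14].

### 1.3 Notation and Preliminaries

Norms are Euclidean, $\pi$ is a fixed measurable selection, and $f^*(X)=\mathbb E[Y\mid X]$. A nonnegative function $g$ is *$L$-log-Lipschitz* if $g(t)\le e^{L\|t-t'\|}g(t')$ for all $t,t'$. Sums, mixtures and minima preserve this property. An $L$-log-Lipschitz probability density on $\mathbb R$ is at most $L/2$, since $1\ge g(u)\int e^{-L|v|}dv$.

Both assumptions below come from [1]. The first is in force throughout, and the second only where stated.

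**Assumption 1.1 (Boundedness).** $\mathcal Z$ is compact, $\|z\|\le B$ on $\mathcal Z$, and $\|Y\|\le1$.

**Assumption 1.2 (Smooth Predictions).** For every $f\in\mathcal F$, the law of $f(X)$ given $Y$ almost surely has an $L$-log-Lipschitz density.

Let $\Delta(y)=\max_z y^\top z-\min_z y^\top z$. We measure regret in units of $\bar\Delta=\mathbb E\Delta(Y)\le 2B$, which we take to be positive.

A predictor is *unambiguous* if, almost surely, all minimizers of $f(X)^\top z$ have the same cost $Y^\top z$. We consider classes that contain such a predictor, and let $R^*$ be the infimum of $R$ over their unambiguous members. Under Assumption 1.2 every $f\in\mathcal F$ is unambiguous. Since $R^*\ge\inf_{\mathcal F}R$, our lower bounds also hold for the usual excess regret.

For a surrogate $s(t,y)$, write $S(f)=\mathbb E[s(f(X),Y)]$ and $S^*=\inf_{\mathcal F}S$. The *limiting excess regret* is
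$$
\mathrm{LR}=\lim_{\delta\downarrow0}\ \sup\{R(f)-R^*:\ f\in\mathcal F,\ S(f)\le S^*+\delta\}.
$$
A class is *scale-closed* if it is closed under multiplication by real numbers. Linear classes, affine classes and networks with a linear output layer are scale-closed. For a given $\mathcal Z$, we compare two quantities:

- $\beta(s)$ is the supremum of $\mathrm{LR}/\bar\Delta$ over all distributions and classes satisfying Assumption 1.2.
- $\rho(s)$ is the supremum of $\mathrm{LR}/\bar\Delta$ over all distributions and all scale-closed classes.

We call $s$ *consistent* if $\rho(s)=0$.

## 2 The Full Family of PG Losses

A *scheme* is a finite signed measure $\nu$ on $\mathbb R$ with
$$
\|\nu\|_1\equiv\int|a|\,|\nu|(da)<\infty,\qquad \int\nu(da)=0,\qquad \int a\,\nu(da)=1 .
$$
This includes every finite-difference formula for a first derivative, as well as randomized formulas with Gaussian steps. The PG loss and the *profile* of $\nu$ are
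$$
\ell_h^\nu(t,y)=\frac1h\int V(t+ahy)\,\nu(da),\qquad \Phi(u)=\int\min\{a-u,0\}\,\nu(da).
$$
The profile is continuous, with $\Phi(-\infty)=0$ and $\Phi(+\infty)=1$. For backward, central and forward differences, it rises linearly from $0$ to $1$ on $[-1,0]$, $[-1,1]$ and $[0,1]$ respectively.

For any continuous $\Phi$ with these limits, let $K(u)=\Phi(u)-\mathbf 1\{u\ge0\}$ and
$$
\omega_+=1-\inf_{u\ge0}\Phi(u),\qquad \omega_-=-\inf_{u\le0}\Phi(u),
$$
$$
\omega=\max\{\omega_+,\omega_-\},\qquad \gamma=\frac{\omega_++\omega_-}{2},\qquad J=\Phi(0)+\omega_- .
$$
These five numbers are nonnegative. A scheme is *pessimistic* if $\omega=0$, that is, if $K\ge0$.

### 2.1 Properties of Profiles

The function $a\mapsto V(t+ay)$ is concave. Let $\mu_{t,y}$ be minus its second derivative. This measure has mass $\Delta(y)$, and it records where the decision changes along the line $t+ay$.

**Lemma 2.1 (Representation).** For every scheme, every $h>0$, and all $t,y$:

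a) $\ell_h^\nu(t,y)=V(y)+\int\Phi(u/h)\,\mu_{t,y}(du)$.

b) $\mu_{t,y}((0,\infty))\le\ell(t,y)-V(y)\le\mu_{t,y}([0,\infty))$. The two bounds correspond to the best and worst ways of breaking ties.

c) $\ell(t,y)\le\ell_h^\nu(t,y)+\omega\Delta(y)$.

d) If $\mu_{t,y}(\{0\})=0$, then $\ell_h^\nu(ct,y)\to\ell(t,y)$ as $c\to\infty$.

Under the density assumption, the approximation error reduces to a one-dimensional integral for every feasible region.

**Lemma 2.2 (Exact Approximation Error).** Under Assumption 1.2, each $f\in\mathcal F$ has an $L$-log-Lipschitz probability density $q$ on $\mathbb R$ such that, for every scheme,
$$
\mathbb E[\ell_h^\nu(f(X),Y)]-R(f)=\bar\Delta\int K(u/h)\,q(u)\,du .
$$

For PGB, the kernel $K(\cdot/h)$ is a triangle of area $h/2$. Since $q\le L/2$, the error lies in $[0,\beta_0\bar\Delta]$, where
$$
\beta_0\equiv Lh/4 .
$$
For PGC the kernel is odd and $q$ is $L^2/2$-Lipschitz, so the error is $O(\beta_0^2\bar\Delta)$, as anticipated in [1].

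If $\nu$ has a second moment, Fubini's theorem gives $\int K=-\frac12\int a^2\,\nu(da)$. A pessimistic scheme has $\Phi(0)\ge1$, and hence $\int K>0$. Thus no scheme of order two or more is pessimistic.

## 3 Performance Limits

**Key Intuition.** A $1/h$-Lipschitz surrogate that never underestimates a unit step must overestimate it on a triangle of area $h/2$. This causes the error $\beta_0$. To cancel it, the surrogate can underestimate by $\rho_0$ on a window of width about $h/\rho_0$. The density may vary by a relative amount of about $Lh/\rho_0$ across that window, so an error of order $\beta_0^2/\rho_0$ remains.

On a scale-closed class, the learner can place its predictions inside the window. It will then accept a policy that is worse by about $\rho_0$ in order to collect the discount.

### 3.1 Regret on Scale-Closed Classes

Let $R^{\max}=\mathbb E[\max_{z\in\mathcal Z}f^*(X)^\top z]$ be the risk of the worst possible policy.

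**Theorem 3.1 (Three Kinds of PG Loss).** Let $s=\ell^\nu_h$ and let $\mathcal F$ be scale-closed.

i) For every distribution and every $f\in\mathcal F$,
$$R(f)-R^*\le S(f)-S^*+\omega\bar\Delta .$$
In particular, pessimistic schemes are consistent.

ii) Suppose $\omega>0$ and $\Phi(0)>\inf\Phi$, and let $0<\theta<\gamma/(\gamma+J)$. There are a constant $\kappa>0$ and a mean-one random variable $\eta$ with at most four values, both depending only on $\nu$ and $\theta$, with the following property. If $Y=\eta f^*(X)$ with $\eta$ independent of $X$, and $f^*\in\mathcal F$, then for every $\mathcal Z$, $h$ and $f\in\mathcal F$,
$$
R^{\max}-R(f)\le\frac{S(f)-S^*}{\kappa},\qquad\text{while}\qquad R^{\max}-R^*\ge\theta\bar\Delta .
$$

iii) If $\Phi(0)=\inf\Phi$, then $t=0$ minimizes $s(t,y)$ for every $y$. Moreover, $\mathrm{LR}=\bar\Delta$ whenever $Y=f^*(X)$ and $f^*\in\mathcal F$.

In case (ii), the surrogate is calibrated for *maximizing* cost. PGC falls in this case, with $1/3\le\rho(\ell_h^c)\le1/2$. The forward difference falls in case (iii). None of this contradicts [1], whose theorems require Assumption 1.2.

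These conclusions carry over to finite samples, however $h$ is tuned.

**Corollary 3.2 (Empirical Minimizers).** Suppose the convex hull of $\mathcal Z$ has a finite vertex set $\mathcal Z_\angle$, and let $\mathcal F=\{x\mapsto Wx:W\in\mathbb R^{d\times p}\}$. Let $\hat f$ minimize the average of $\ell_h^\nu$ over $n$ i.i.d. samples to within $B/n$, where $h$ may depend on the data. For a universal constant $C$, put
$$
\varepsilon_n=CB\|\nu\|_1\sqrt{dp\log(2n|\mathcal Z_\angle|)/n}.
$$
Then $\mathbb E R(\hat f)\le R^*+\omega\bar\Delta+\varepsilon_n$. In the setting of Theorem 3.1(ii), $\mathbb ER(\hat f)\ge R^{\max}-\varepsilon_n/\kappa$.

### 3.2 The Sharp Trade-off

A general-purpose surrogate must handle $\mathcal Z=\{0,1\}$, so we prove the lower bound there. Multiplying a surrogate by a small constant reduces its Lipschitz constant without changing its minimizers, so the scale must be fixed. We call $s$ *normalized* if
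$$
s(t,y)-\ell(t,y)\to0\quad\text{as }|t|\to\infty,\qquad y=\pm1 .
$$
All PG losses are normalized. So are the losses obtained by perturbing [12] or regularizing [15] the solver inside $\ell$. Unbounded losses such as SPO+ are not.

**Theorem 3.3 (Lower Bound).** Let $\mathcal Z=\{0,1\}$ and $\rho_0\ge0$. Let $s$ be normalized and $1/h$-Lipschitz in $t$. If $\rho(s)\le\rho_0$, then
$$
\beta(s)\ \ge\ \frac{\beta_0^2}{\beta_0+\rho_0}-12\beta_0^2 .
$$
In fact, it suffices that $\mathrm{LR}\le\rho_0\bar\Delta$ for all distributions on the class $\{x\mapsto wx:w\in\mathbb R\}$. If $s$ is a PG loss, it also suffices that this holds for all well-specified problems with an affine class.

To attain the bound, we subtract from PGB an estimate of its own error, computed at a coarser scale. For $\rho_0>0$, define
$$
\ell_h^{\rho_0}(t,y)=\ell_h^b(t,y)-\rho_0\Big[\ell^c_{h/2}(t-ry,y)-\ell^c_{h/2}(t+ry,y)\Big],\qquad r=\frac1L\log\Big(1+\frac{\beta_0}{\rho_0}\Big).
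$$
This is a PG loss that uses six solver calls. For $\rho_0=0$, let it be PGB.

**Theorem 3.4 (A Matching PG Loss).** Suppose $\beta_0+\rho_0\le1/6$. For every $\mathcal Z$,
$$
\rho(\ell_h^{\rho_0})\le\rho_0,\qquad \beta(\ell_h^{\rho_0})\le\frac{\beta_0^2}{\beta_0+\rho_0}+4\beta_0^2 .
$$
The loss is $(2+4\rho_0)B/h$-Lipschitz in general, and $1/h$-Lipschitz when $\mathcal Z=\{0,1\}$.

Two consequences follow.

First, every consistent surrogate covered by Theorem 3.3 has $\beta(s)\ge\beta_0-12\beta_0^2$, while PGB has $\beta\le\beta_0$. Within the PG family, PGB is even optimal pointwise. A consistent scheme is pessimistic, and a pessimistic $1$-Lipschitz profile lies above the backward ramp. Lemma 2.1 then gives $\ell\le\ell_h^b\le\ell_h^\nu$ everywhere, for every $\mathcal Z$.

Second, improving on PGB by a factor $k$ under Assumption 1.2 costs a regret of about $(k-1)\beta_0$ on linear classes. Second-order accuracy, meaning $\beta(s)=O(\beta_0^2)$, costs a regret that stays bounded away from zero as $h\to0$.

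### 3.3 Leaving the PG Family

For general surrogates, Theorem 3.3 uses a class without an intercept. That restriction is necessary. Let $\xi\sim\mathcal N(0,I_d)$, let $\lambda=Lh\le1$, and define
$$
s_h(t,y)=\lambda\,\ell_h^b(t,y)+(1-\lambda)\,\mathbb E_\xi[\ell(t+h\xi,y)] .
$$

**Theorem 3.5 (Second-Order Accuracy with an Intercept).** For every $\mathcal Z$ and $d$, the surrogate $s_h$ is $2B/h$-Lipschitz and has the following properties.

i) Under Assumption 1.2, $|S(f)-R(f)|\le BL^2h^2$ for all $f\in\mathcal F$.

ii) If $\mathcal F$ is scale-closed and closed under adding constant vectors, then $R(f)-R^*\le(S(f)-S^*)/\lambda$ for every distribution and every $f\in\mathcal F$.

By Theorem 3.3, no PG loss with a comparable Lipschitz constant has both properties when $h$ is small.

## 4 Worked Examples

### 4.1 Central Differencing under Skewed Noise

For PGC, two noise values suffice. Let $\eta=-4$ with probability $3/4$ and $\eta=16$ otherwise. The function $G$ in the proof of Theorem 3.1 is then $3\Phi(-\tau/4)+4\Phi(\tau/16)$. Its minimum is $G(4)=5/2$, and it is at least $3$ for $\tau\le0$. Thus PGC is minimized by $-4hf^*$, and $\kappa=1/2$.

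The failure also occurs with the additive noise used in Section 4.1 of [1]. (That noise is unbounded, which does not affect this calculation.) Take $\mathcal Z=\{0,1\}$, constant predictors, and $Y=m+\zeta-\frac12$, where $\zeta$ is exponential with mean $\frac12$ and $0<m\le1/30$. Write $[y]_c$ for $y$ clipped to $[-c,c]$. Then
$$
\ell_h^c(t,y)=\tfrac12y-\tfrac12\operatorname{sgn}(t)\,[y]_{|t|/h}.
$$
The function $c\mapsto\mathbb E[\zeta-\frac12]_c$ vanishes at $0$ and at $\infty$. Its derivative is $2e^{-1}\cosh(2c)-1$ for $c<\frac12$ and is positive afterwards. The function therefore first falls and then rises, so it is nonpositive.

Hence $\operatorname{sgn}(t)\,\mathbb E[Y]_{|t|/h}\le m$ for $t\ge0$. At $t=-h/2$ the same quantity equals $\frac12e^{2m-2}-m>m$. For every $h$, PGC selects $z=1$, although this decision has positive expected cost.

### 4.2 Gradient Descent on the Backward Loss

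Consistency is a property of global minimizers. The next result shows that first-order methods on PGB may make no progress toward them.

**Proposition 4.1 (Frozen Decisions).** Let $\mathcal Z\subseteq\{0,1\}^d$ and $f(x)=Wx$, and let the training contexts have nonnegative entries. Suppose each initial prediction $W_0X_i$ has a unique optimal decision $z_i$, and that $z_i=z_j$ whenever $X_i^\top X_j>0$. Run SGD, SGD with momentum, or Adam on PGB without weight decay, using any batches, step sizes and schedule for $h$. Then $\pi(W_kX_i)=z_i$ for every sample $i$ and every iteration $k$.

The condition that $z_i=z_j$ holds automatically for one-hot contexts, and for any nonnegative contexts when the initial policy is constant.

For example, take one-hot contexts, $\mathcal Z=\{0,1\}$, and $Y=\eta f^*(X)$ with the two-point noise above and $f^*$ nonzero in every category. In a category with $f^*=v>0$, the empirical SPO+ loss is
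$$n_-(4v+2t)_++n_+(16v-2t)_+,$$
where $n_\pm$ count the signs of $\eta$. Once $n_->n_+>0$, its minimizer is $t=-2v$. The case $v<0$ is symmetric. The procedure of [1], which starts at the SPO+ solution and runs Adam on PGB, therefore returns the worst policy with probability tending to one.

## 5 Conclusion

We have answered the question of which approximation is best, in terms of limiting regret at a fixed Lipschitz constant. If consistency on all linear classes is required, the answer is the backward difference. If a regret of $\rho_0$ is tolerated there, the best achievable regret under the density assumption is $\beta_0^2/(\beta_0+\rho_0)$ up to $O(\beta_0^2)$, and six solver calls attain it. With an intercept one can do better, but only outside the PG family.

Two questions remain. Our bounds do not determine the coefficient of $\beta_0^2$ when $\rho_0$ is a fixed constant. We also do not know when gradient methods find near-minimizers of the surrogate in Section 3.3.

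## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 2.1

Let $\varphi(a)=V(t+ay)$ and $\mu=\mu_{t,y}$. The slope of $\varphi$ decreases from $\max_zy^\top z$ to $V(y)$. Its right and left derivatives at $a$ are therefore $V(y)+\mu((a,\infty))$ and $V(y)+\mu([a,\infty))$. By Danskin's theorem, these are the least and greatest values of $y^\top z$ over the optimal decisions at $t+ay$. Taking $a=0$ gives (b).

Integrating the derivative yields
$$
\varphi(a)-\varphi(0)=aV(y)+\int\big(\min\{a-u,0\}-\min\{-u,0\}\big)\,\mu(du).
$$
The integrand is at most $|a|$ in absolute value. Replace $a$ by $ah$, divide by $h$, and integrate against $\nu$. Fubini's theorem gives (a).

Part (c) follows from (a), (b) and $\Phi(u)\ge\mathbf 1\{u\ge0\}-\omega$. For (d), homogeneity of $V$ gives $\ell_h^\nu(ct,y)=\ell_{h/c}^\nu(t,y)$, and bounded convergence applies in (a). ∎

### A.2 Proof of Lemma 2.2

Condition on $Y=y$, and let $g$ be the density of $f(X)$. For a Borel set $A$ and $a\in\mathbb R$, we have $\mu_{t,y}(A+a)=\mu_{t+ay,y}(A)$. Since $\|y\|\le1$,
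$$
\int\mu_{t,y}(A+a)\,g(t)\,dt=\int\mu_{t,y}(A)\,g(t-ay)\,dt\le e^{L|a|}\int\mu_{t,y}(A)\,g(t)\,dt .
$$
Hence the probability measure $m=\mathbb E[\mu_{f(X),Y}]/\bar\Delta$ satisfies $m(A+a)\le e^{L|a|}m(A)$.

The functions $q_\delta(u)=m((u,u+\delta])/\delta$ are thus $L$-log-Lipschitz probability densities. They are bounded by $L/2$ and are $L^2/2$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly as $\delta\downarrow0$ to an $L$-log-Lipschitz function $q$. Since $q_\delta(u)\,du\to m$ weakly, $q$ is a density of $m$.

In particular $m(\{0\})=0$, so $f$ is unambiguous. The formula now follows from Lemma 2.1(a) and (b). ∎

### A.3 An Auxiliary Lemma

**Lemma A.1 (Four Points).** Let $\Phi$ be continuous with $\Phi(-\infty)=0$ and $\Phi(+\infty)=1$. Suppose $\gamma>0$ and $\Phi(0)>\inf\Phi$. For every $0<\theta<\gamma/(\gamma+J)$, there is a random variable $M$ with at most four values, all nonzero, such that
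$$
\mathbb E\operatorname{sgn}M\ge\theta\qquad\text{and}\qquad \mathbb E\Phi(M)<\inf_{\tau\le0}\mathbb E\Phi(\tau M).
$$

*Proof.* Let $\alpha=\frac12-\gamma$. This is the average of the infima of $\Phi$ on the two half-lines, so $\alpha<\Phi(0)$. Let $C=\sup|\Phi|$.

Choose $\lambda>0$ with $\lambda J<\gamma$ and $\lambda/(1+\lambda)>\theta$. Then choose $\epsilon>0$ so small that
$$
(C+2)\epsilon<\min\{\gamma-\lambda J,\ \Phi(0)-\alpha\},\qquad \frac{\lambda-\epsilon}{1+\lambda+\epsilon}\ge\theta .
$$
Pick $m_1,m_2>0$ such that $G_0(\tau)=\frac12[\Phi(\tau m_1)+\Phi(-\tau m_2)]$ satisfies $G_0(1)\le\alpha+\epsilon/2$. Note that $G_0\ge\alpha$ everywhere. Pick $T>1$ such that $G_0\ge\frac12-\epsilon$ on $(-\infty,-T]$ and $G_0\ge\Phi(0)-\epsilon$ on $[-1/T,0]$.

Let $M$ take the values $m_1,\,-m_2,\,1/N,\,-N$ with probabilities proportional to $\frac12,\,\frac12,\,\lambda,\,\epsilon$. Then $\mathbb E\operatorname{sgn}M\ge\theta$. Moreover, $\mathbb E\Phi(\tau M)$ is an increasing affine function of
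$$
G_N(\tau)=G_0(\tau)+\lambda\big[\Phi(\tau/N)-\Phi(0)\big]+\epsilon\,\Phi(-N\tau).
$$
As $N\to\infty$, we have $G_N(1)\le\alpha+\epsilon/2+o(1)$. The following bounds hold uniformly on their ranges.

- For $\tau\le-T$: $\ G_N(\tau)\ge\frac12-\epsilon-\lambda J-C\epsilon\ge\alpha+\epsilon$.
- For $-T\le\tau\le-1/T$: $\ G_N(\tau)\ge\alpha+\epsilon-o(1)$, because $\Phi(-N\tau)\to1$ and $\Phi(\tau/N)\to\Phi(0)$.
- For $-1/T\le\tau\le0$: $\ G_N(\tau)\ge\Phi(0)-\epsilon-C\epsilon-o(1)\ge\alpha+\epsilon-o(1)$.

Any sufficiently large $N$ works. ∎

### A.4 Proof of Theorem 3.1

**(i)** Scale an unambiguous predictor by $c\to\infty$. Lemma 2.1(d) and bounded convergence give $S^*\le R^*$. Lemma 2.1(c) gives $R(f)\le S(f)+\omega\bar\Delta$. Combining the two proves the claim.

**(ii)** Take $M$ from Lemma A.1, and let $k=\mathbb E|M|/\mathbb E\operatorname{sgn}M$. Let $\eta=k/m$ with probability $|m|\,\mathbb P(M=m)/\mathbb E|M|$. Then $\mathbb E\eta=1$ and $1/\mathbb E|\eta|=\mathbb E\operatorname{sgn}M\ge\theta$. Also,
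$$
G(\tau)\equiv\mathbb E\big[|\eta|\,\Phi(\tau/\eta)\big]=\mathbb E|\eta|\cdot\mathbb E\Phi(\tau M/k).
$$
Hence $\kappa\equiv\inf_{\tau\le0}G(\tau)-\inf_{\tau\in\mathbb R}G(\tau)$ is positive.

For any vector $v$, the measure $\mu_{t,\eta v}$ is $|\eta|$ times the image of $\mu_{t,v}$ under $u\mapsto u/\eta$. Applying Lemma 2.1(a) and averaging over $\eta$ gives
$$
S(f)=\mathbb EV(Y)+\mathbb E\int G(u/h)\,\mu_{f(X),f^*(X)}(du).
$$
The measure on the right has mass $\Delta(f^*(X))$ for every $f$. For $f=-\tau hf^*\in\mathcal F$, it is concentrated at $\tau h$. Therefore $S^*=\mathbb EV(Y)+\inf G\cdot\mathbb E\Delta(f^*(X))$, and
$$
S(f)-S^*\ \ge\ \kappa\,\mathbb E\big[\mu_{f(X),f^*(X)}((-\infty,0])\big].
$$
By Lemma 2.1(b), $\max_zv^\top z-v^\top\pi(t)\le\mu_{t,v}((-\infty,0])$. So the last expectation is at least $R^{\max}-R(f)$.

Finally, $f^*$ is optimal, and it is unambiguous because $Y$ is a multiple of $f^*(X)$. Thus
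$$R^{\max}-R^*=\mathbb E\Delta(f^*(X))=\bar\Delta/\mathbb E|\eta|\ge\theta\bar\Delta .$$

**(iii)** The measure $\mu_{0,y}$ is concentrated at $0$, so the first claim follows from Lemma 2.1(a). By continuity, $S(-\tau f^*)\to S^*$ as $\tau\downarrow0$. Each of these predictors has risk $R^{\max}=R^*+\bar\Delta$. ∎

### A.5 Proof of Corollary 3.2

We use a standard counting argument, in the spirit of [1, 16]. Almost everywhere, $\Phi'(u)=\nu((u,\infty))$. Hence $\int\Phi'=1$ and $\int|\Phi'|\le\|\nu\|_1$. Integrating by parts in Lemma 2.1(a) gives
$$
\ell_h^\nu(t,y)=\int y^\top\pi(t+uhy)\,\Phi'(u)\,du .
$$
This identity holds for every tie-breaking rule. In it, we may therefore let $\pi$ return the first optimal vertex in a fixed list.

The decisions $\pi(WX_i+aY_i)$, $i\le n$, are determined by the signs of at most $m=n|\mathcal Z_\angle|^2$ linear functions of $(W,a)\in\mathbb R^{dp+1}$. There are at most $(2m+1)^{dp+1}$ such sign patterns. Symmetrization and Massart's finite class lemma give, for a universal $C'$,
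$$
\mathbb E\sup_{W,a}\Big|\frac1n\sum_{i=1}^nY_i^\top\pi(WX_i+aY_i)-\mathbb E[Y^\top\pi(WX+aY)]\Big|\le C'B\sqrt{\frac{dp\log(2n|\mathcal Z_\angle|)}{n}} .
$$
Multiplying by $\|\nu\|_1\ge1$ bounds the deviation of the empirical PG loss, uniformly in both $W$ and $h$. Hence $\mathbb E[S(\hat f)-S^*]\le\varepsilon_n$, and Theorem 3.1 completes the proof. ∎

### A.6 Proof of Theorem 3.3

Put $\varepsilon=\beta_0+\rho_0$ and $F=\beta_0^2/\varepsilon$. We must show that $\beta(s)\ge(1-12\varepsilon)F$. Since $\beta(s)\ge0$, we may assume $\varepsilon<1/12$.

In this proof, let
$$
\Phi(u)=\tfrac12\big[s(-u,1)+s(u,-1)+1\big].
$$
This function is $1/h$-Lipschitz and has limits $0$ and $1$. Define $K,\omega_\pm,\gamma,J$ from it as in Section 2. For a PG loss, $\Phi(u)$ is the profile evaluated at $u/h$, so $\gamma$ and $J$ agree with their earlier values.

Let $Y$ be a uniform random sign. Suppose $f(X)=-YU$, where $U$ is independent of $Y$. Then
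$$
S(f)=\mathbb E\Phi(U)-\tfrac12,\qquad\text{and, if }U\ne0\text{ a.s.},\qquad R(f)=\mathbb P(U>0)-\tfrac12 .\tag{1}
$$
In this setting $\bar\Delta=1$.

**Step 1: the bound on $\rho$ constrains $\Phi$.** Suppose $\gamma>0$. We claim that $\rho_0\ge\gamma/(\gamma+J)$.

Take $X=-YM$, with $M$ independent of $Y$, and the class $\{x\mapsto wx\}$. If $\Phi(0)>\inf\Phi$, choose $M$ from Lemma A.1. By (1), every sufficiently accurate minimizer of $S$ has $w>0$, and so has excess regret $\mathbb E\operatorname{sgn}M\ge\theta$. If $\Phi(0)=\inf\Phi$, choose $M=1$. Then $w\downarrow0$ is a minimizing sequence with excess regret $1$. This proves the claim. Under the alternative hypothesis for PG losses, the claim follows from Theorem 3.1(ii) and (iii).

Whether or not $\gamma>0$, we conclude that $\gamma\le J\rho_0/(1-\rho_0)$. Also $J\ge\Phi(0)\ge1-\omega_+\ge1-2\gamma$. These two inequalities give
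$$
J\ge\frac{1-\rho_0}{1+\rho_0}\ge1-2\varepsilon,\qquad \frac{J}{1+2\gamma}\ge\frac{1-\rho_0}{1+3\rho_0}\ge1-4\varepsilon .\tag{2}
$$
For $u>0$, we have $\Phi(u)\ge1-\omega_+$. The Lipschitz bound gives $\Phi(-u)\ge-\omega_-+(J-u/h)_+$. Therefore
$$
K(u)+K(-u)\ge-2\gamma+(J-u/h)_+ .\tag{3}
$$

**Step 2: a test function.** Let $x=\beta_0/\varepsilon\in(0,1]$, and define
$$
g_0(u)=\tfrac L2e^{-L|u|},\qquad g_1(u)=\tfrac L2\min\{e^{-L|u|},\,(1-x)^2e^{L|u|}\},\qquad\psi=g_0-g_1 .
$$
Both $g_0$ and $g_1$ are even and $L$-log-Lipschitz. The function $\psi$ is nonnegative and $L^2$-Lipschitz. Direct calculation gives
$$
\int\psi=x^2,\qquad\psi(0)=\tfrac L2\,x(2-x).
$$
Let $H=(1-2\varepsilon)h$. By (2), $J-u/h\ge J(1-u/H)$ for $u\ge0$. Using (3),
$$
\begin{aligned}
I\equiv\int K\psi&\ \ge\ -\gamma x^2+J\int_0^H\Big(1-\frac uH\Big)\big(\psi(0)-L^2u\big)\,du\\
&\ \ge\ J\Big[(1-2\varepsilon)\beta_0\,x(2-x)-\frac{\rho_0x^2}{1-\rho_0}-\frac83\beta_0^2\Big].
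\end{aligned}
$$
Our choice of $x$ gives $\beta_0x(2-x)-\rho_0x^2=F$. It also gives $2\varepsilon\beta_0x(2-x)\le4\beta_0^2$ and $\rho_0^2x^2/(1-\rho_0)\le\frac43\beta_0^2$. Since $\beta_0^2=\varepsilon F$,
$$
I\ge J(1-8\varepsilon)F .\tag{4}
$$

**Step 3: the instance.** Fix $\delta$ with $0<\delta/2<(1-12\varepsilon)F$, and note that $\delta<1$. Let $k_N(u)=g_0(u-N)$. Let $U_1$ have density $g_0$, and let $U_2$ have density
$$
(1-\delta)\Big[g_1+\frac{x^2}{2}(k_N+k_{-N})\Big]+\delta k_N ,
$$
with $(U_1,U_2)$ independent of $Y$. Set $X=-Y(U_1,U_2)$, and let $\mathcal F=\{f_1,f_2\}$ consist of the two coordinate maps. Both densities are $L$-log-Lipschitz, so Assumption 1.2 holds.

As $N\to\infty$, (1) gives $R(f_2)-R(f_1)\to\delta/2$. Since $K$ is bounded and vanishes at infinity, $\int Kk_{\pm N}\to0$. By (3), $\int Kg_1\ge-\gamma$. Hence
$$
S(f_2)-S(f_1)\ \to\ \frac\delta2-I-\delta\int Kg_1\ \le\ \frac\delta2(1+2\gamma)-I .
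$$
By (2) and (4), $I/(1+2\gamma)\ge(1-12\varepsilon)F>\delta/2$, so the limit is negative.

For large $N$, then, $f_2$ is the unique minimizer of $S$, and its excess regret tends to $\delta/2$. Letting $\delta/2\uparrow(1-12\varepsilon)F$ proves the theorem. ∎

### A.7 Proof of Theorem 3.4

Under Assumption 1.2, if $S(f)-R(f)$ lies in one interval for all $f\in\mathcal F$, then $\mathrm{LR}$ is at most the length of that interval. For $\rho_0=0$, the theorem thus follows from Lemma 2.2 and Theorem 3.1(i). Now let $\rho_0>0$, and again put $\varepsilon=\beta_0+\rho_0$ and $F=\beta_0^2/\varepsilon$.

The kernel of the loss is $K(u/h)=K_b(u)-\rho_0\Theta(u)$, where
$$
K_b(u)=\Big(1+\frac uh\Big)\mathbf 1\{-h\le u<0\},\qquad \Theta(u)=\frac1h\int_{r-h/2}^{r+h/2}\mathbf 1\{|u|\le v\}\,dv .
$$
Since $0\le\Theta\le1$, we have $\omega\le\rho_0$. Theorem 3.1(i) gives the bound on $\rho$.

The general Lipschitz bound holds because $V$ is $B$-Lipschitz. Next, $Lr=\log(\varepsilon/\rho_0)\ge\beta_0/\varepsilon$, so $r\ge h/(4\varepsilon)\ge3h/2$. The sloped parts of $\Theta$ therefore avoid $(-h,0)$, and $u\mapsto\Phi(u/h)$ is $1/h$-Lipschitz. For $\mathcal Z=\{0,1\}$ and $y\neq0$, the loss equals $V(y)+|y|\Phi(-t/(hy))$, which is $1/h$-Lipschitz in $t$.

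It remains to bound the error. We use $e^{-z}\ge1-z$, and $e^z\le1+\frac32z$ on $[0,\frac23]$. These give
$$
\frac L2\int K_b\,e^{L|u|}du\le\beta_0+2\beta_0^2,\qquad \frac L2\int K_b\,e^{-L|u|}du\ge\beta_0-\frac43\beta_0^2 .
$$
Let $\sigma=\sinh(2\beta_0)/(2\beta_0)\in[1,1+\beta_0^2]$. Since $e^{Lr}=\varepsilon/\rho_0$,
$$
\frac L2\int\Theta\,e^{L|u|}du=\frac{\varepsilon\sigma}{\rho_0}-1,\qquad \frac L2\int\Theta\,e^{-L|u|}du=1-\frac{\rho_0\sigma}{\varepsilon}.
$$
Take $q$ from Lemma 2.2, and let $c=2q(0)/L\in(0,1]$. Then $q(u)$ lies between $c\frac L2e^{-L|u|}$ and $c\frac L2e^{L|u|}$. Using $\beta_0-\rho_0+\rho_0^2/\varepsilon=F$ and $\varepsilon\le1/6$, we obtain
$$
\int(K_b-\rho_0\Theta)\,q\ \le\ c\Big[\beta_0+2\beta_0^2-\rho_0+\frac{\rho_0^2\sigma}{\varepsilon}\Big]\ \le\ F+\frac{13}{6}\beta_0^2,
$$
$$
\int(K_b-\rho_0\Theta)\,q\ \ge\ c\Big[\beta_0-\frac43\beta_0^2-\varepsilon\sigma+\rho_0\Big]\ \ge\ -\frac32\beta_0^2 .
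$$
These bounds differ by less than $F+4\beta_0^2$. ∎

### A.8 Proof of Theorem 3.5

The Gaussian term has gradient $\mathbb E[\ell(t+h\xi,y)\,\xi]/h$, whose norm is at most $B/h$. PGB is $2B/h$-Lipschitz, so $s_h$ is as well.

**(i)** Condition on $Y=y$, and let $T=f(X)$. Define $D(t)=V(t)-\mathbb E_\xi V(t+h\xi)$. This function is bounded and Lipschitz, and it is nonnegative by concavity.

Let $g_v$ be the density of $T+v\xi$. It is a mixture of translates of the density of $T$, so it is $L$-log-Lipschitz. Differentiating the Gaussian kernel gives Tweedie's formula,
$$\mathbb E[\xi\mid T+v\xi=t]=-v\nabla\log g_v(t).$$
This vector has norm at most $vL$. Therefore
$$
\mathbb ED(T)=-\int_0^h\mathbb E\big[\xi^\top\pi(T+v\xi)\big]\,dv\le\int_0^hBLv\,dv=\frac{BLh^2}{2}.
$$
Because $D\ge0$, shifting the density of $T$ gives
$$
e^{-L|a|}\,\mathbb ED(T)\le\mathbb ED(T+ay)\le e^{L|a|}\,\mathbb ED(T).
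$$
Almost everywhere, $\nabla D(t)=\pi(t)-\mathbb E_\xi\pi(t+h\xi)$. Since $T$ has a density, dominated convergence lets us differentiate at $a=0$, which yields
$$
\big|\mathbb E[\ell(T,y)-\ell(T+h\xi,y)]\big|=\big|\mathbb E[y^\top\nabla D(T)]\big|\le L\,\mathbb ED(T)\le\frac{BL^2h^2}{2}.
$$
By Lemma 2.2, the PGB term contributes at most $\lambda\beta_0\bar\Delta\le BL^2h^2/2$. Adding the two bounds proves (i).

**(ii)** The set of cost vectors with more than one optimal decision has Lebesgue measure zero. By Fubini's theorem, $f+h\xi\in\mathcal F$ is unambiguous for almost every $\xi$. Together with $\ell_h^b\ge\ell$, this gives
$$S(f)\ge\lambda R(f)+(1-\lambda)R^* .$$

Now let $f_0$ be unambiguous. As $c\to\infty$, every limit point of $\pi(cf_0(X)+h\xi)$ is optimal for $f_0(X)$. By this fact, Lemma 2.1(d) and bounded convergence, $S(cf_0)\to R(f_0)$. Hence $S^*\le R^*$, and $S(f)-S^*\ge\lambda(R(f)-R^*)$. ∎

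### A.9 Proof of Proposition 4.1

The negative gradient from sample $j$ at $W$ is
$$
h^{-1}\big(\pi(WX_j-hY_j)-\pi(WX_j)\big)X_j^\top .
$$
For each listed method, every entry of $W_k-W_0$ is a nonnegative combination of the same entry of earlier negative gradients.

For $z\in\{0,1\}^d$, define the orthant
$$C(z)=\{a\in\mathbb R^d:(1-2z_m)a_m\ge0\text{ for all }m\}.$$
Every $z'\in\mathcal Z$ satisfies $z'-z\in C(z)$, and any two vectors in $C(z)$ have a nonnegative inner product.

Assume the claim holds before iteration $k$. Fix a sample $i$ and a feature $l$ with $X_{il}>0$. Only samples $j$ with $X_{jl}>0$ contribute to column $l$, and all of them have $z_j=z_i$. Hence column $l$ of $W_k-W_0$ lies in $C(z_i)$. It follows that $(W_k-W_0)X_i\in C(z_i)$. For every $z'\in\mathcal Z\setminus\{z_i\}$,
$$
(W_kX_i)^\top(z'-z_i)\ge(W_0X_i)^\top(z'-z_i)>0 .
$$
Thus $z_i$ remains the unique optimal decision, which completes the induction. ∎
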